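\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\st}{\mathbf{st}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Dimension-free equidecompositions]{Dimension-Free Equidecompositions, the Loeb Sphere, and Squaring the Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
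We show that the uniform Loeb measure is the only finitely additive probability measure on the internal Borel sets of a hyperfinite-dimensional sphere that is invariant under internal rotations. No internality is required of the measure, and a bounded number of rotations suffices. Behind this lies a standard theorem: for $n\geq4$, two Borel subsets of $S^{n-1}$ of equal measure, each containing a closed hemisphere, are equidecomposable with a number of Borel pieces bounded independently of $n$. We then count the pieces in high-dimensional circle squaring. For $n\geq4$, the least number of Borel pieces needed to rearrange a convex body in $\R^n$ into a ball of the same volume lies between $\cN$ and $(n+\log\cN)^C\cN$, where $\cN$ is the number of such balls needed to cover the body and $C$ is absolute. For the cube, the least number of pieces is $(1.5832\ldots+o(1))^n$.
\end{abstract}

\maketitle

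\section{Introduction}
One of the oldest routes to the Gaussian law passes through the sphere. If a point of $S^{n-1}(\sqrt n)$ is drawn from the normalized surface measure $\bar\sigma$, then any fixed set of its coordinates becomes standard Gaussian as $n\to\infty$. In kinetic theory this theorem of Poincar\'e gives Maxwell's law of velocities, once one accepts $\bar\sigma$ as the right measure on the energy sphere. The usual justification for $\bar\sigma$ is symmetry. Ruziewicz asked whether symmetry is enough without countable additivity. In each fixed dimension the answer is now known.

\begin{theorem}[Margulis \cite{Margulis}, Sullivan \cite{Sullivan}, Drinfeld \cite{Drinfeld}; Slutsky \cite{Slutsky}]\label{classical}
For $n\geq3$, the measure $\bar\sigma$ is the only rotation invariant finitely additive probability measure on the Lebesgue measurable subsets of $S^{n-1}$. The same holds for the Borel subsets.
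\end{theorem}

The Borel statement is the recent contribution of Slutsky.

Cutland and Ng \cite{CN} and Alam \cite{Alam} replace the limit $n\to\infty$ by a single sphere $S^{N-1}(\sqrt N)$ of hyperfinite dimension, carrying the Loeb measure $L\bar\sigma$. Alam writes Gaussian means of unbounded functions as integrals over this sphere. He also proposes it as a setting for deriving Maxwell's law without assumptions on the distribution of velocities \cite[Appendix A]{Alam}. The measure itself is singled out by transferring the uniqueness of $\bar\sigma$ \cite[Section 3.2]{Alam}. Transfer, even of Theorem \ref{classical}, only excludes \emph{internal} competitors, whereas the Loeb measure is itself external. Our starting question is whether symmetry determines it among all finitely additive measures.

An external measure need only respect decompositions into a standard finite number of pieces. So we are led to cut and reassemble sets in dimension $n$ while controlling how the number of pieces depends on $n$. Recall that $A$ and $B$ are \emph{equidecomposable with $p$ pieces} if $A$ can be partitioned into $p$ sets which, after rigid motions, partition $B$. Laczkovich \cite{Lacz1,Lacz2} solved Tarski's circle squaring problem by showing that a ball and a cube of equal volume are equidecomposable by translations. Grabowski, M\'ath\'e and Pikhurko \cite{GMP2} made the pieces measurable, and Marks and Unger \cite{MU} made them Borel.

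The work closest to ours is \cite{GMP}, where spectral gaps give measurable equidecompositions in each fixed dimension $n\geq3$. That paper obtains $24\cdot5^{277}$ pieces for subsets of $S^2$ of equal measure containing hemispheres, and $5^{2^{72}}$ pieces for the ball and cube in $\R^3$. We know of no earlier determination of the growth of such numbers with the dimension. Our results are of three kinds:
\begin{itemize}
\item A solution of Ruziewicz's problem for hyperfinite-dimensional spheres.
\item Equidecompositions on spheres with a dimension-free number of pieces.
\item Nearly matching bounds for the number of pieces needed to turn a convex body into a ball.
\end{itemize}

\subsection{The main results and the ideas behind them}
Throughout, $C$ and $c$ denote positive absolute (standard) constants that may change from line to line.

\begin{theorem}\label{unique}
For every $N\in{}^*\mathbb N$ with $N\geq4$, there is a set $T$ of at most $C$ internal rotations such that every finitely additive probability measure $\nu$ on the internal Borel subsets of $S^{N-1}(\sqrt N)$ satisfies
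\begin{equation}\label{stable}
\sup_A|\nu(A)-L\bar\sigma(A)|\leq C\max_{t\in T}\sup_A|\nu(tA)-\nu(A)|.
\end{equation}
In particular, $L\bar\sigma$ is the only $T$-invariant finitely additive probability measure on the internal Borel sets, and also on the Loeb measurable sets.
\end{theorem}

Here $\nu$ is an arbitrary real-valued finitely additive probability measure. The theorem comes from the construction behind the next result. For an integer $k\geq1$, let
\[
\Lambda_k=\{x\in\R^n: x_{n-1}+ix_n=re^{i\varphi}\text{ for some } r\geq0,\ 0\leq\varphi\leq2\pi/k\}.
\]
A \emph{lune of angle $2\pi/k$} is a rotated copy of $S^{n-1}\cap\Lambda_k$. For $k=2$ it is a closed hemisphere.

\begin{theorem}\label{sphere}
Let $n\geq4$ and $k\geq2$, and let $A,B\subseteq S^{n-1}$ be Borel sets of equal measure.
\begin{enumerate}[(i)]
\item If each contains a lune of angle $2\pi/k$, then they are equidecomposable by rotations with at most $k^C$ Borel pieces.
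\item If each has $k$ rotated copies that cover the sphere, then they are equidecomposable by rotations with at most $k^C$ Lebesgue measurable pieces.
\end{enumerate}
\end{theorem}

No null set is discarded in either statement. The same methods show that rearranging mass inside a Euclidean ball costs few pieces, and this has a sharp consequence. Let $D$ be the closed unit ball of $\R^n$, and let $K$ be a convex body of the same volume. Write $p(K)$ for the least number of Borel pieces in an equidecomposition of $K$ with $D$, and $\cN(K)$ for the least number of translates of $D$ that cover $K$. Each piece must fit in a unit ball, so $p(K)\geq\cN(K)$. This is nearly the only obstruction.

\begin{theorem}\label{convex}
For $n\geq4$ and every convex body $K\subseteq\R^n$ with the volume of $D$,
\[
\cN(K)\leq p(K)\leq\bigl(n+\log\cN(K)\bigr)^C\,\cN(K).
\]
\end{theorem}

\begin{theorem}\label{cube}
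Let $K_n\subseteq\R^n$ be a cube with the volume of $D$, and let $q\in(0,\frac12)$ solve $q(1-q)=\frac1{2\pi e}$. Then
\[
\lim_{n\to\infty}p(K_n)^{1/n}=2q^q(1-q)^{1-q}=1.5832\ldots.
\]
\end{theorem}

The lower bound holds for arbitrary pieces. Thus nonmeasurable pieces, as in the Banach--Tarski paradox, do not improve this rate.

The proofs start from a bounded set of unitary matrices with a dimension-free spectral gap. Such sets were constructed by Anshu, Balasubramanian, Haferkamp, Harrow and Tan \cite{ABHHT}, building on Baer and Haah \cite{BH}. We show that adding one translation of length $1/(2\sqrt n)$ gives dimension-free expansion in the solid ball. As in \cite{GMP}, a matching theorem of Lyons and Nazarov then moves almost every point. It remains to move a null set, in a Borel way and with few pieces. We rank its points so that each has few neighbors of lower rank. The scalar matrices, which commute with the unitary group, let us turn this ranking into an injective packing.

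\subsection{Plan of the paper}
Section \ref{tools} collects background. Section \ref{ae} moves almost every point, and Section \ref{null} moves the rest. Theorems \ref{unique} and \ref{sphere} are proved in Section \ref{spheres}, and Theorems \ref{convex} and \ref{cube} in Section \ref{squaring}. Appendix \ref{kinetic} derives the spectral gap that we need from a model of colliding particles.

\section{A short review of the tools}\label{tools}

\subsection{The Loeb sphere}
We use the nonstandard framework of \cite[Section 2]{Alam}. For $N\in{}^*\mathbb N$, transfer provides the internal Borel subsets of $S^{N-1}(\sqrt N)$, the internal rotations, and the internal measure $\bar\sigma$. The Loeb measure $L\bar\sigma$ is the completed countably additive extension of $\st\circ\bar\sigma$. Every Loeb measurable set lies between two internal Borel sets whose Loeb measures are as close as we please. Only Theorem \ref{unique} and its corollary use these notions. The radius has no effect on rotations, so we otherwise work with unit spheres.

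\subsection{Piles and matchings}
From now on $n\geq4$. We treat two settings together.
\begin{itemize}
\item \emph{Spherical:} $\Omega=X=S^{n-1}$, $G=SO(n)$, and $|A|=\bar\sigma(A)$.
\item \emph{Euclidean:} $\Omega=\R^n$, $X=D$, $G$ is the group of orientation preserving isometries, and $|A|$ is volume, normalized so that $|D|=1$.
\end{itemize}
Cardinality is denoted by $\#$. A set $T\subseteq G$ is \emph{symmetric} if $T=T^{-1}$.

We need sets with multiplicity. A \emph{pile} is a bounded Borel function $f$ with nonnegative integer values, and we put $[f]=\{(x,i):1\leq i\leq f(x)\}$. For finite $T\subseteq G$, write $f\preceq_Tg$ if there is a Borel injection $[f]\to[g]$ that sends each $(x,i)$ to some $(tx,j)$ with $t\in T$. Write $f\sim_Tg$ if there is such a bijection. Thus $\one_A\sim_T\one_B$ gives an equidecomposition with at most $\#T$ Borel pieces. These definitions make sense for any Borel action, and the following rules hold.
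\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} If $f\preceq_Tg\preceq_{T'}h$, then $f\preceq_{T'T}h$. If $f\preceq_Tg$ and $f'\preceq_{T'}g'$, then $f+f'\preceq_{T\cup T'}g+g'$. The same holds for $\sim$.
\item\label{P2} If $f\preceq_Tg$, and $f$ vanishes off a Borel set $Z$ with $TZ\subseteq Z$, then $f\preceq_Tg\one_Z$.
\item\label{P3} If $f\preceq_Tg$ and $g\preceq_Tf$, then $f\sim_{T\cup T^{-1}}g$.
\item\label{P4} If $A\subseteq TB$, then $\one_A\preceq_{T^{-1}}(\#T)\one_B$.
\end{enumerate}
Rule \ref{P3} is the Schr\"oder--Bernstein construction, which preserves Borel sets. The others are immediate.

\begin{theorem}[Lyons--Nazarov {\cite[Remark 2.6]{LN}}; see {\cite[Theorem 2.4]{GMP}}]\label{LN}
Consider a bipartite graph between two standard Borel spaces with atomless measures of the same mass $\alpha\in(0,\infty)$. Suppose that its edges are given by finitely many measure preserving partial Borel injections. Suppose also that every Borel set of mass $y$ in either side has a neighborhood of mass at least $\min(2y,2\alpha/3)$. Then some Borel matching covers almost every vertex.
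\end{theorem}

\subsection{Coordinates and unitary rotations}
A coordinate $\theta$ of a uniform point of $S^{n-1}$ has density
\[
h_n(t)=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}(1-t^2)^{(n-3)/2},\qquad |t|\leq1.
\]
This formula underlies Poincar\'e's theorem. We need only the bounds
\begin{equation}\label{density}
h_n\leq C\sqrt n,\qquad h_n(t)\geq c\sqrt n\quad\text{for }|t|\leq\tfrac3{2\sqrt n}.
\end{equation}

Let $\Sigma$ be the unit sphere of $\CC^d$. We also write $|\cdot|$ for its normalized measure.

\begin{proposition}\label{gap}
For every $d\geq2$ there is $\mathcal R_d\subseteq U(d)$ with $\#\mathcal R_d\leq C$ such that
$\norm\phi_2\leq C\max_{t\in\mathcal R_d}\norm{\phi\circ t-\phi}_2$ for all $\phi\in L^2(\Sigma)$ of mean zero.
\end{proposition}

This follows from \cite[Corollary 2.18]{ABHHT}, which treats all representations of $SU(d)$. Appendix \ref{kinetic} gives a separate proof of the case stated here.

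If $n=2d$, we identify $\R^n$ with $\CC^d$. If $n=2d+1$, we identify each of $e_1^\perp$ and $e_2^\perp$ with $\CC^d$, and obtain copies $G_1,G_2\subseteq SO(n)$ of $U(d)$ that fix $e_1,e_2$ respectively. In every case we take $x_{n-1}+ix_n$ as the last complex coordinate.

\section{Moving almost every point}\label{ae}

\subsection{Dimension-free expansion in spheres and balls}

\begin{lemma}\label{expansion}
In either setting there is a symmetric set $F\subseteq G$, containing the identity and with $\#F\leq C$, such that every Borel $U\subseteq X$ satisfies
\[
|FU\cap X|\geq|U|+c\,|U|(1-|U|).
\]
\end{lemma}

\begin{proof}
\emph{The sphere.} It suffices to find a set $F_0$ of at most $C$ rotations with
\begin{equation}\label{sphere-iso}
|U|(1-|U|)\leq C\sum_{t\in F_0}|tU\setminus U|.
\end{equation}
For even $n$, apply Proposition \ref{gap} to $\phi=\one_U-|U|$.

For odd $n$, let $F_0$ consist of the copies of $\mathcal R_d$ in $G_1$ and $G_2$. Let $\Pi_i$ be conditional expectation given $x_i$. Proposition \ref{gap}, applied on each $G_i$-orbit, bounds $\norm{\phi-\Pi_i\phi}_2^2$ by the right side of \eqref{sphere-iso}. Let $p_j$ be the Gegenbauer polynomials for $S^{n-1}$, normalized by $p_j(1)=1$. The Funk--Hecke formula gives $\Pi_1(p_j(x_2))=p_j(0)p_j(x_1)$, and $|p_j(0)|\leq1/(n-1)$ for $j\geq1$ (compare \cite{CCL}). Hence $\norm{\Pi_1\Pi_2\phi}_2\leq\frac12\norm\phi_2$. Now \eqref{sphere-iso} follows from
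\[
\phi=(\phi-\Pi_1\phi)+\Pi_1(\phi-\Pi_2\phi)+\Pi_1\Pi_2\phi.
\]

\emph{The ball.} Put $a=1/(2\sqrt n)$, let $\tau$ be translation by $ae_1$, and set
\[
\mathcal E(\phi)=\int_{D\cap\tau^{-1}D}|\phi\circ\tau-\phi|.
\]
We claim that every bounded radial function $\phi(x)=\psi(\norm x^2)$ on $D$ is within $C\mathcal E(\phi)$ of a constant in $L^1(D)$. Let $J=[1-3a^2,1]$, and subtract a constant so that $\int_J\psi=0$. For uniform $x\in D$, the variables $r=\norm x$ and $\theta=x_1/r$ are independent. The radius $r'=\norm{\tau x}$ satisfies
\[
r'^2=r^2+a^2+2ar\theta.
\]

If $r^2$ and $r'^2$ both lie in $J$, then $r>0.9$ and $|\theta|\leq3a$. So \eqref{density} shows that, given $r^2\in J$, the law of $r'^2$ dominates $c$ times the uniform law on $J$. Therefore
\begin{equation}\label{outer}
\int_{\{r^2\in J\}}|\phi|\leq C\mathcal E(\phi).
\end{equation}

If $r^2<1-3a^2$ and $0\leq\theta\leq a$, then $r'\leq1$. For each such fixed $\theta$,
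\[
\frac{d(r'^n)}{d(r^n)}=\Bigl(\frac{r'}r\Bigr)^{n-2}\Bigl(1+\frac{a\theta}r\Bigr)\geq(1+a^2)^{(n-2)/2}\geq\frac{17}{16}.
\]
Since $r^n$ is uniform on $[0,1]$, the integral of $|\psi(r'^2)|$ over this range of $r$ is at most $\frac{16}{17}\norm\phi_1$. The event $0\leq\theta\leq a$ has probability at least $c$. Averaging over it gives
\[
\int_{\{r^2<1-3a^2\}}|\phi|\leq\tfrac{16}{17}\norm\phi_1+C\mathcal E(\phi).
\]
Adding \eqref{outer} proves the claim.

Let $F$ consist of the identity, $F_0$, $\tau$, and their inverses. Given $U\subseteq D$, put $\eta=|(FU\cap D)\setminus U|$, and let $\phi$ be the radial average of $\one_U$. Applying \eqref{sphere-iso} on each sphere gives $\norm{\one_U-\phi}_1\leq C\eta$. Also $\mathcal E(\one_U)\leq2\eta$, and so $\mathcal E(\phi)\leq C\eta$. By the claim, $\one_U$ is within $C\eta$ of a constant in $L^1(D)$. This forces $\min(|U|,1-|U|)\leq C\eta$.
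\end{proof}

\subsection{From expansion to matchings}
The next argument is that of \cite[Section 3]{GMP}, with multiplicities allowed and the number of motions recorded.

\begin{proposition}\label{almost}
Let $k\geq2$, and let $E\subseteq G$ be symmetric with $\#E\leq k$. There is $T\subseteq G$ with $\#T\leq k^C$ that has the following property. Suppose that the piles $f,g$ have the same integral, and that
\begin{equation}\label{spread}
h\leq k\one_{EX}\quad\text{and}\quad X\subseteq E\{h>0\}\qquad\text{for }h=f,g.
\end{equation}
Then, for every countable subgroup $\Gamma\supseteq T$ of $G$, there is a $\Gamma$-invariant Borel null set $Z$ with $f\one_{\Omega\setminus Z}\sim_Tg\one_{\Omega\setminus Z}$.
\end{proposition}

\begin{proof}
The map $u\mapsto u+cu(1-u)$ multiplies $u/(1-u)$ by at least $1+c$. By Lemma \ref{expansion}, there is therefore $j\leq C\log k$ such that, for all Borel $U\subseteq X$,
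\begin{equation}\label{odds}
|U'|\geq6k^6|U|(1-|U'|),\qquad\text{where }U'=F^jU\cap X.
\end{equation}
Let $T=EF^jE$, which is symmetric. Join $(x,i)\in[f]$ to $(x',i')\in[g]$ when $x'\in Tx$. By \eqref{spread}, the common mass $\alpha$ of the two sides is at least $1/k$.

Let $Y\subseteq[f]$ be Borel of mass $y$. Its projection $Y_0\subseteq EX$ has measure at least $y/k$, so $U=EY_0\cap X$ has measure at least $y/k^2$. The neighborhood of $Y$ contains the whole part of $[g]$ above $EU'$. By \eqref{spread}, this part has mass at least $|U'|/k$, and its complement in $[g]$ has mass at most $k^2(1-|U'|)$.

If $1-|U'|\leq1/(3k^3)$, the neighborhood thus has mass at least $2\alpha/3$. Otherwise \eqref{odds} gives $|U'|/k\geq2y$. The same reasoning applies to subsets of $[g]$, so Theorem \ref{LN} provides a matching. Take $Z=\Gamma Z_0$, where $Z_0$ is the projection of the set of unmatched vertices.
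\end{proof}

\section{Moving the points of a null set}\label{null}

Measure gives no direct control over individual points of a null set. We regain control by using the fact that rotations commute with taking metric neighborhoods. We must work on many spheres at once, so let $\Theta$ be a standard Borel space, and let $U(d)$ act on the second factor of $\Theta\times\Sigma$. The \emph{sections} of a subset of $\Theta\times\Sigma$ are its intersections with the fibers $\{t\}\times\Sigma$.

\subsection{Ranking the points of a small set}

\begin{lemma}\label{regular}
Let $Z\subseteq\Theta\times\Sigma$ be Borel, and let $\epsilon>0$. There is a set $U=\bigcup_{i\in\mathbb N}\Theta_i\times O_i\supseteq Z$, with $\Theta_i$ Borel and $O_i$ open, such that all sections of $U\setminus Z$ have measure at most $\epsilon$.
\end{lemma}

\begin{proof}
The class of Borel sets for which this holds for every $\epsilon$ is closed under countable unions and finite intersections. Suppose that $Z_j$ belong to the class and decrease to $Z$. For $t\in\Theta$, let $j(t)$ be the least $j$ for which the section of $Z_j\setminus Z$ at $t$ has measure at most $\epsilon/2$. This function is Borel. Above $\{t:j(t)=j\}$, use an $\epsilon/2$-approximation of $Z_j$. This shows that $Z$ belongs to the class.

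So the class is closed under countable unions and countable intersections. It contains the rectangles $\Theta'\times O$, and hence their complements, since closed sets are countable intersections of open sets. It therefore contains all Borel sets.
\end{proof}

Call a list $s_1,\dots,s_M$ in $U(d)$ \emph{symmetric} if inversion permutes its entries. The next proof treats points as soon as they have too many treated neighbors. This device is borrowed from online routing in expanders; compare Feldman, Friedman and Pippenger \cite{FFP}.

\begin{lemma}\label{rank}
Let $0<\delta\leq\frac12$. There is a symmetric list $s_1,\dots,s_M$ in $U(d)$, with $M\leq\delta^{-C}$, that has the following property. Let $H$ be a finite group of unitary scalars, and let $Z\subseteq\Theta\times\Sigma$ be Borel with null sections. Then there is an $H$-invariant Borel function $\rho\colon\Theta\times\Sigma\to(0,\infty]$, finite on $Z$, such that
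\begin{equation}\label{few}
\#\{l:\rho(s_lx)<\infty\text{ and }\rho(s_lx)\leq\rho(x)\}\leq2\delta M\quad\text{for every }x.
\end{equation}
\end{lemma}

\begin{proof}
List the elements of $\mathcal R_d$, their inverses, and $2\#\mathcal R_d$ copies of the identity. The averaging operator of this list is positive semidefinite. By Proposition \ref{gap}, it has norm at most $1-c$ on functions of mean zero. Let $s_1,\dots,s_M$ be all words in this list of a fixed length, at most $C\log(1/\delta)$, chosen so that their averaging operator has norm at most $\delta/4$ on such functions.

For Borel $A\subseteq\Sigma$, put
\[
A^\sharp=\{x:s_lx\in A\text{ for at least }\delta M\text{ indices }l\}.
\]
Chebyshev's inequality gives
\begin{equation}\label{shrink}
|A^\sharp|\leq|A|/4\qquad\text{whenever }|A|\leq\delta/2.
\end{equation}
Let $\widehat A$ be the increasing union of the sets $A^{(0)}=A$ and $A^{(i+1)}=A\cup(A^{(i)})^\sharp$. Since the list is finite, $(\widehat A)^\sharp\subseteq\widehat A$. If $|A|\leq\delta/4$, then \eqref{shrink} and induction give $|\widehat A|\leq\delta/2$.

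Write $B_r(A)$ for the open $r$-neighborhood of $A$ in $\Sigma$. The $s_l$ are isometries, so
\begin{equation}\label{nbhd}
B_r(A^\sharp)\subseteq B_r(A)^\sharp,\qquad\text{and hence}\qquad B_r(\widehat A)\subseteq\widehat{B_r(A)}.
\end{equation}
We apply all these operations to subsets of $\Theta\times\Sigma$ section by section. The operations $A\mapsto A^\sharp$ and $A\mapsto\widehat A$ preserve Borel sets. They also preserve $H$-invariance, since $H$ is central.

Take $U=\bigcup\Theta_i\times O_i$ from Lemma \ref{regular}, with $\epsilon=\delta/(4\#H)$. Define
\[
A_j=H\bigcup_{i\leq j}\Theta_i\times\{z:\dist(z,\Sigma\setminus O_i)>1/j\},\qquad W_j=\widehat{A_j},\qquad W=\bigcup_{j\geq1}W_j,
\]
and $W_0=\emptyset$. The sets $W_j$ increase, $Z\subseteq W$, and $W^\sharp\subseteq W$. Since $B_{1/j}(A_j)\subseteq HU$, the sections of $B_{1/j}(W_j)$ have measure at most $\delta/2$ by \eqref{nbhd}.

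Now peel each $W_j$ by setting $V_{j,0}=W_j$ and $V_{j,i+1}=V_{j,i}\cap V_{j,i}^\sharp$. By \eqref{shrink} and \eqref{nbhd}, the sections of $B_{1/j}(V_{j,i})$ have measure at most $4^{-i}$. Any nonempty such section contains a cap of radius $1/j$. Consequently $V_{j,i}$ is \emph{empty} for all large $i$.

For $x\in W$, let $j$ be least with $x\in W_j$, let $i$ be greatest with $x\in V_{j,i}$, and put $\rho(x)=j+2^{-i-1}$. Put $\rho=\infty$ off $W$. If $x\in W$, every point of rank at most $\rho(x)$ lies in $W_{j-1}\cup V_{j,i}$. But $x\notin W_{j-1}^\sharp$ and $x\notin V_{j,i}^\sharp$, which gives \eqref{few}. If $x\notin W$, then \eqref{few} follows from $x\notin W^\sharp$.
\end{proof}

\subsection{Packing many copies of a null set}
A ranking does not yet give an injection. To obtain one, we regard the orbits of $H$ as vertices and the points themselves as edges between orbits. Each edge is then sent to its endpoint of higher rank.

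\begin{lemma}\label{pack}
Let $m,k\geq1$ be integers, and let $L=\Sigma\cap\Lambda_k$. There is $T\subseteq U(d)$ with $\#T\leq(2mk)^C$ such that $m\one_Z\preceq_T\one_{\Theta\times L}$ for every Borel $Z\subseteq\Theta\times\Sigma$ with null sections.
\end{lemma}

\begin{proof}
Take the list of Lemma \ref{rank} for $\delta=1/(4mk)$. Let $H$ be the group of $(kM)$th roots of unity, and let $T=H\cup\bigcup_lHs_l$. Every $H$-orbit has exactly $kM$ points, and at least $M$ of them lie in $\Theta\times L$. Fix a Borel linear order on $\Sigma$. Using it, choose a Borel labeling by $\{1,\dots,M\}$ in which each label occurs $k$ times on each orbit. Given $Z$, let $\rho$ be as in Lemma \ref{rank}.

Let $x\in Z$ have label $l$. Assign $x$ to the orbit $Hx$ if $\rho(s_lx)\leq\rho(x)$, and to the orbit $Hs_lx$ otherwise.

We count the points assigned to an orbit $Hy$. A point of the first kind with label $l$ lies in $Hy$, and then $\rho(s_ly)\leq\rho(y)<\infty$. A point of the second kind with label $l$ lies in $Hs_l^{-1}y$, and then $\rho(s_l^{-1}y)<\rho(y)$. By \eqref{few} and the symmetry of the list, at most $2\delta M$ labels occur for each kind. Each label accounts for at most $k$ points of that kind. So at most $4\delta Mk=M/m$ points are assigned to $Hy$.

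Send the $m$ copies of each of these points, in lexicographic order, to distinct points of $Hy\cap(\Theta\times L)$. This is a Borel injection, and each point is moved by an element of $T$.
\end{proof}

Call a Borel set $Z\subseteq\R^n\setminus\{0\}$ \emph{spherically null} if it meets every sphere centered at $0$ in a set of surface measure zero. Borel null subsets of $S^{n-1}$ are examples.

\begin{proposition}\label{nullpack}
For all integers $m,k\geq1$, there is $T\subseteq SO(n)$ with $\#T\leq(2mk)^C$ such that $m\one_Z\preceq_T\one_{\Lambda_k}$ for every spherically null $Z$.
\end{proposition}

\begin{proof}
For even $n$, this is Lemma \ref{pack} with $\Theta=(0,\infty)$.

Let $n$ be odd. Lemma \ref{pack} applies to the action of $G_i$ on $\R^n\setminus\R e_i$, with $\Theta=\R\times(0,\infty)$. Let $B$ be the union of those $G_1$-orbits, one-point orbits included, on which $Z$ has positive measure. The set $B$ is Borel. By Fubini's theorem, on each sphere centered at $0$ it confines $x_1$ to a Lebesgue null set. On a $G_2$-orbit with more than one point, $\norm x$ is constant and $x_1$ has a density. So $B$ is null on every such orbit. Put
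\[
Z_2=(Z\cap B)\setminus\R e_2,\qquad Z_1=Z\setminus Z_2.
\]
Then $Z_i$ avoids $\R e_i$ and is null on every $G_i$-orbit.

Let $T_2\subseteq G_2$ and $T_1\subseteq G_1$ come from Lemma \ref{pack} with multiplicities $m$ and $m+1$ respectively. Both contain the identity, and neither depends on $Z$. The set $Y=\langle T_1\rangle Z_1$ is still null on every $G_1$-orbit. By \ref{P1} and \ref{P2},
\[
m\one_Z\preceq_{T_2}m\one_Y+\one_{\Lambda_k}\leq(m+1)\one_Y+\one_{\Lambda_k\setminus Y}\preceq_{T_1}\one_{\Lambda_k\cap Y}+\one_{\Lambda_k\setminus Y}.
\]
Take $T=T_1T_2$.
\end{proof}

\section{Equidecompositions on spheres and the uniqueness of the Loeb measure}\label{spheres}

\subsection{One set of rotations for many piles}
In the next statement the rotations do not depend on the piles. This is what Theorem \ref{unique} will require.

\begin{proposition}\label{piles}
For $k\geq2$ there is $T_{n,k}\subseteq SO(n)$ with $\#T_{n,k}\leq k^C$ such that $f\sim_{T_{n,k}}g$ for all piles $f,g$ on $S^{n-1}$ that have the same integral and satisfy $\one_{\Lambda_k}\leq f,g\leq k$.
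\end{proposition}

\begin{proof}
Condition \eqref{spread} holds with $E$ the group of rotations of the last coordinate plane by multiples of $2\pi/k$. Take $T$ from Proposition \ref{almost}, and $T'$ from Proposition \ref{nullpack} with $m=k$. Let $\Gamma=\langle T,T'\rangle$. Proposition \ref{almost} gives an equidecomposition off a $\Gamma$-invariant Borel null set $Z$. On $Z$ we have
\[
f\one_Z\leq k\one_Z\preceq_{T'}\one_{\Lambda_k\cap Z}\leq g\one_Z,
\]
and likewise with $f$ and $g$ exchanged. By \ref{P3}, we may take $T_{n,k}=T\cup T'\cup T'^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sphere}]
For (i), rotate $A$ and $B$ so that both contain $S^{n-1}\cap\Lambda_k$, and apply Proposition \ref{piles}.

For (ii), let $E$ consist of the covering rotations and their inverses, so that $\#E\leq4k$. Take $T$ from Proposition \ref{almost}, with $4k$ in place of $k$. Take $T'$ from Proposition \ref{nullpack}, with multiplicity $4k$ and target $\Lambda_1=\R^n$. With $\Gamma=\langle E,T,T'\rangle$, we obtain a Borel equidecomposition off a $\Gamma$-invariant Borel null set $Z$. By \ref{P2} and \ref{P4},
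\[
4k\one_{A\cap Z}\preceq_{T'}\one_Z\preceq_E4k\one_{B\cap Z}.
\]
Thus $\#(ET'Y\cap B)\geq\#Y$ for every finite $Y\subseteq A\cap Z$. Hall's theorem for locally finite graphs gives an injection $A\cap Z\to B\cap Z$ that uses only rotations in $ET'$. There is such an injection in the other direction too. The Schr\"oder--Bernstein construction combines them into a bijection, whose pieces are null and hence measurable.
\end{proof}

\begin{remark}
Equal measure alone would not suffice. Choose $t>0$ so that $\{|x_1|\geq t\}$ has measure $\frac12$. Fewer than $n$ rotated copies of this set miss a unit vector orthogonal to all their axes. Two closed hemispheres cover the sphere. So an equidecomposition of this set with a closed hemisphere needs at least $n/2$ pieces.
\end{remark}

\subsection{Passing to hyperfinite dimensions}

\begin{proof}[Proof of Theorem \ref{unique}]
Let $T=T_{N,3}$, obtained by transfer of Proposition \ref{piles}. Its cardinality is at most a standard constant. Put
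\[
\epsilon=\max_{t\in T}\sup_A|\nu(tA)-\nu(A)|,\qquad\zeta=\nu-L\bar\sigma,\qquad\eta=\sup_A|\zeta(A)|,
\]
where $A$ ranges over the internal Borel sets.

Suppose that $\bar\sigma(A)\leq\frac12$. By transfer, there is an internal Borel $B$ with $\bar\sigma(B)=2\bar\sigma(A)$, and then $1+2\one_A\sim_T1+\one_B$ internally. Sort the points of the first pile by their level, the level of their image, and the rotation used. This gives at most $9\#T$ internal Borel sets $A_j$, and rotations $t_j\in T$, with
\[
1+2\one_A=\sum_j\one_{A_j},\qquad1+\one_B=\sum_j\one_{t_jA_j}.
\]
These sums have standard finite length, so we may integrate them against $\nu$. We get $|2\nu(A)-\nu(B)|\leq9(\#T)\epsilon$. Since $L\bar\sigma(B)=2L\bar\sigma(A)$,
\[
2|\zeta(A)|\leq\eta+9(\#T)\epsilon.
\]
Complementation only changes the sign of $\zeta$, so this holds for every $A$. Taking the supremum gives $\eta\leq9(\#T)\epsilon$, which is \eqref{stable}.

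A $T$-invariant finitely additive probability measure on the Loeb measurable sets therefore agrees with $L\bar\sigma$ on internal Borel sets. By monotonicity and inner and outer approximation, it agrees with $L\bar\sigma$ everywhere.
\end{proof}

The same proof gives \eqref{stable}, with $\bar\sigma$ in place of $L\bar\sigma$, for finitely additive probability measures on the Borel sets of any standard sphere $S^{n-1}$ with $n\geq4$. In hyperfinite dimension, we obtain Maxwell's law from symmetry and finite additivity alone.

\begin{corollary}
Let $N$ be infinite. Let $\nu$ be a finitely additive probability measure on the Loeb measurable subsets of $S^{N-1}(\sqrt N)$, invariant under the set $T$ of Theorem \ref{unique}. Then $\nu$ is countably additive. Moreover, if $\mu$ is the standard Gaussian measure on $\R^k$ and $f$ is Borel and $\mu$-integrable, then
\[
\int\st\bigl({}^*f(x_1,\dots,x_k)\bigr)\,d\nu=\int_{\R^k}f\,d\mu.
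\]
\end{corollary}

\begin{proof}
We have $\nu=L\bar\sigma$. Apply \cite[Theorem 1.1 and Corollary 3.3]{Alam}.
\end{proof}

\section{Squaring the ball}\label{squaring}

We now work in the Euclidean setting. Applying Proposition \ref{almost} directly to $K$ and $D$ would cost a power of their covering numbers. Instead, we first place the pieces of $K$ inside $D$ with small overlap, and only then remove the overlap.

\subsection{Rearranging a pile inside the ball}
For $0<w\leq1/(4n)$, define radii $r_0<r_1<1$ and a thin shell $Q$ by
\[
r_0^2=1-\frac1n,\qquad r_1^2=r_0^2+w,\qquad Q=\{x:r_0\leq\norm x\leq r_1\}.
\]

\begin{lemma}\label{shells}
There is a set $E_0$ of at most $18n/w$ translations such that every point of $D$ lies in $tQ$ for at least two different $t\in E_0$.
\end{lemma}

\begin{proof}
Let $x\in D$. For one of the $2n$ vectors $v=\pm e_i/\sqrt n$, we have $x\cdot v\geq\norm x/n$. Then
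\[
\norm{x-v}^2\leq\norm x^2-2\norm x/n+1/n\leq r_0^2.
\]
The function $s\mapsto\norm{x-v-se_1}$ is $1$-Lipschitz. It is at most $r_0$ at $s=0$ and at least $1$ at $s=2$. So it takes values in $[r_0,r_1]$ on a closed interval of length at least $r_1-r_0\geq w/2$. Use the translations by $v+se_1$, where $s\in[0,2]$ is a multiple of $w/4$.
\end{proof}

\begin{proposition}\label{inball}
Let $k\geq40n/w$ be an integer. If $f,g$ are piles with the same integral and $\one_Q\leq f,g\leq k\one_D$, then $f\sim_Sg$ for some $S\subseteq G$ with $\#S\leq k^C$.
\end{proposition}

\begin{proof}
Let $E$ consist of the identity, $E_0$ and $E_0^{-1}$. Then $\#E\leq k$ and \eqref{spread} holds. Take $T$ from Proposition \ref{almost}, and $T'$ from Proposition \ref{nullpack} with multiplicity $k^2$ and target $\Lambda_1$. With $\Gamma=\langle E,T,T'\rangle$, we get an equidecomposition off a $\Gamma$-invariant Borel null set $Z$.

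Let $B$ be the union of the spheres centered at $0$ on which $Z$ has positive surface measure. Their radii form a Borel null set. For $v\neq0$, the function $\norm{x-v}$ has a density on every sphere centered at $0$. Hence every nontrivial translate of $B$ is null on all these spheres. It follows that
\[
Z'=Q\cap Z\cap\Bigl((\R^n\setminus B)\cup\bigcup_{t\neq t'\in E_0}t^{-1}t'B\Bigr)
\]
is spherically null.

Let $x\in D\cap Z$, and choose $t\neq t'$ in $E_0$ with $x\in tQ\cap t'Q$. If $t'^{-1}x\notin B$, then $t'^{-1}x\in Z'$. Otherwise $t^{-1}x\in Z'$. Thus $D\cap Z\subseteq E_0Z'$. The rotations in $T'$ preserve $Q\cap Z$, so \ref{P4} and \ref{P2} give
\[
f\one_Z\leq k\one_{D\cap Z}\preceq_Ek^2\one_{Z'}\preceq_{T'}\one_{Q\cap Z}\leq g\one_Z.
\]
Exchange $f$ and $g$, and apply \ref{P3}.
\end{proof}

\subsection{Placing the pieces of a convex body at random}

\begin{proof}[Proof of Theorem \ref{convex}]
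The lower bound was noted in the introduction. For the upper bound, let $b\geq1$ be a large absolute constant. The constants $C,c$ in the first three steps do not depend on $b$. Put
\[
\ell=n+\log\cN(K),\qquad a=\frac1{b\ell^3},\qquad w=\frac a{\sqrt n},\qquad\kappa=\frac1{a\sqrt n}.
\]
Note that $\kappa\geq b\ell^2$, $a^2\leq w\leq1/(4n)$, and $r_1+a\leq1$.

\emph{Step 1: the pieces.} By Lemma \ref{shells}, the body $K$ is covered by translates $v_j+Q$, $1\leq j\leq J$, where $J\leq18n\cN(K)/w$. Partition it into the sets
\[
P_j=\bigl(K\cap(v_j+Q)\bigr)\setminus\bigcup_{i<j}(v_i+Q).
\]
Put $\delta=w/(20nJ^2)$, and let
\[
P_j^+=\{y:\dist(y,P_j)\leq\delta\},\qquad P_j^-=\{y:\dist(y,\R^n\setminus P_j)>\delta\}.
\]
Each $P_j$ is a Boolean combination of $K\cap(v_j+D)$ and at most $2J$ balls of radius less than $1$. For a convex set contained in a unit ball, the $\delta$-neighborhood of the boundary has normalized volume at most $(1+\delta)^n-1+n\delta\leq3n\delta$. This follows from the monotonicity of surface area among convex sets. Hence $\sum_j|P_j^+\setminus P_j^-|\leq9nJ^2\delta\leq\frac12$, and so
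\begin{equation}\label{mass}
\sum_j|P_j^-|\geq\tfrac12,\qquad\sum_j|P_j^+|\leq2.
\end{equation}
Also $\log(3/\delta)\leq C(\ell+\log b)$.

\emph{Step 2: random motions.} Choose Haar rotations $O_j\in SO(n)$ and uniform unit vectors $\omega_j$, all independent. Define
\[
t_j(y)=O_j(y-v_j+a\omega_j),\qquad f=\sum_j\one_{t_jP_j}.
\]
The pile $f$ vanishes off $D$, and $\one_K\sim_{\{t_1,\dots,t_J\}}f$.

Fix $x\in D$. If $\norm x<\frac12$, then $x$ lies in none of the sets $t_jP_j^+$. Otherwise, consider $t_j^{-1}x-v_j=O_j^{-1}x-a\omega_j$. Its law is rotation invariant. Its squared norm is $\norm x^2+a^2-2a\norm x\theta$, where $\theta$ has density $h_n$. At a point of squared norm $s$, its density with respect to normalized volume is therefore
\[
\frac1{a\norm x\,n\,s^{n/2-1}}\;h_n\Bigl(\frac{\norm x^2+a^2-s}{2a\norm x}\Bigr).
\]
On $P_j^+-v_j$ we have $r_0^2-w\leq s\leq1$, so $c\leq s^{n/2-1}\leq1$. By \eqref{density}, the density there is at most $C\kappa$. If $x\in Q$ and $s\in[r_0^2,r_1^2]$, the argument of $h_n$ has absolute value at most $w/(ar_0)\leq3/(2\sqrt n)$. In that case the density is at least $c\kappa$. Now \eqref{mass} gives
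\begin{equation}\label{means}
\sum_j\mathbb P(x\in t_jP_j^+)\leq C\kappa\quad(x\in D),\qquad
\sum_j\mathbb P(x\in t_jP_j^-)\geq c\kappa\quad(x\in Q).
\end{equation}

\emph{Step 3: all points at once.} By independence and \eqref{means}, a given $x\in Q$ misses every $t_jP_j^-$ with probability at most $e^{-c\kappa}$. For a given $x\in D$, the number $\xi$ of sets $t_jP_j^+$ containing $x$ satisfies $\E e^\xi\leq e^{2\E\xi}$. So $\mathbb P(\xi>C\kappa)\leq e^{-\kappa}$, after enlarging $C$.

Take $\delta$-nets in $Q$ and in $D$, each with at most $(3/\delta)^n$ points. The probability that one of these bad events occurs at some net point is at most
\[
2\exp\bigl(C\ell(\ell+\log b)-cb\ell^2\bigr).
\]
Fix $b$ so that this is less than $1$ for all $\ell\geq4$, and choose motions for which no bad event occurs. The definitions of $P_j^\pm$ then give
\[
\one_Q\leq f\leq C\kappa\,\one_D\qquad\text{everywhere}.
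\]

\emph{Step 4: removing the overlap.} Apply Proposition \ref{inball} to $f$ and $g=\one_D$, with $k=\lceil\max(C\kappa,40n/w)\rceil\leq\ell^C$. Composing the two equidecompositions gives $p(K)\leq Jk^C\leq\ell^C\cN(K)$.
\end{proof}

\subsection{The exact rate for the cube}
It remains to solve a covering problem. We show that, on the exponential scale, covering the cube costs no more than covering its vertices. Define
\[
I(u)=\tfrac{1+u}2\log(1+u)+\tfrac{1-u}2\log(1-u),
\]
and put
\[
\Delta=\frac2{\pi e}=0.23419\ldots,\qquad y_0=\sqrt{1-\Delta},\qquad R=I(y_0)=0.45949\ldots.
\]
Then $q=(1-y_0)/2$, and $e^R$ is the constant in Theorem \ref{cube}. We use two elementary facts. The function $\log\cosh\sqrt t$ is concave for $t\geq0$. Also, for $0\leq u\leq1$,
\begin{equation}\label{legendre}
\log\cosh s\geq us-I(u),\qquad\text{with equality when }u=\tanh s.
\end{equation}

\begin{lemma}\label{dual}
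For every $\beta\geq0$, there is a finitely supported probability measure $\chi$ on $[-1,1]$ such that
\[
\Psi(x):=-\log\int e^{-\beta(x-y)^2}\,d\chi(y)\leq R+\beta\Delta\qquad\text{for all }|x|\leq1.
\]
\end{lemma}

\begin{proof}
If $\chi$ is uniform on $\{\pm y\}$, then $\Psi(x)=\beta(x^2+y^2)-\log\cosh(2\beta xy)$. This is convex in $x^2$, so it suffices to check $x=0$ and $x=1$.

For $\beta\leq0.86$, take $y=y_0$. The bound at $0$ holds because $0.86(1-2\Delta)<0.458<R$. The bound at $1$ is \eqref{legendre} with $u=y_0$.

For $0.86\leq\beta\leq5.3$, take $y^2=\Delta+R/\beta<1$. Then $\Psi(0)=R+\beta\Delta$, and
\[
\Psi(1)-\Psi(0)=\beta-\log\cosh s(\beta),\qquad s(\beta)=2\sqrt{\beta(\Delta\beta+R)}.
\]
By \eqref{legendre}, it is enough to find $u$ with $us(\beta)\geq\beta+I(u)$. The function $s$ is concave, so for fixed $u$ this need only be checked at the ends of an interval. We have
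\[
s(0.86)>1.507,\qquad s(1.4)>2.099,\qquad s(5.3)>6.004.
\]
Thus $u=0.92$, with $I(u)<0.5253$, works on $[0.86,1.4]$. Likewise $u=1$, with $I(u)<0.6932$, works on $[1.4,5.3]$.

For $\beta\geq5.3$, take $\chi$ uniform on $\{0,\pm\frac23\}$. Then $\Psi\leq\log3+\beta/9$. This suffices, since $\log3-R<0.64<5.3(\Delta-\frac19)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cube}]
By Theorem \ref{convex}, it is enough to show that $\frac1n\log\cN(K_n)\to R$. Rescale the cube to $[-1,1]^n$. By Stirling's formula, the ball of the same volume has squared radius $n\Delta_n$, where $\Delta_n\to\Delta$.

\emph{Lower bound.} Choose $\beta>0$ with $\tanh(2\beta y_0)=y_0$. The proportion of vertices in such a ball with center $v$ is at most
\[
e^{\beta n\Delta_n}\prod_{i=1}^ne^{-\beta(1+v_i^2)}\cosh(2\beta v_i).
\]
The logarithm of each factor is concave in $v_i^2$ and stationary at $y_0^2$. By \eqref{legendre}, its value there is $-\beta\Delta-R$. Hence each ball contains at most a proportion $e^{-nR+o(n)}$ of the vertices.

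\emph{Upper bound.} Let $\mathcal A$ be a finite $\epsilon$-net in $[-1,1]$, and let $P$ be a probability measure on $\mathcal A$. Let $R_P(t)$ be the infimum of the mutual information $I(V;V')$ over pairs with $V\sim P$, $V'\in[-1,1]$ and $\E(V-V')^2\leq t$. This rate--distortion function is finite, convex and nonincreasing. Let $-\beta$ be the slope of a supporting line at $\Delta$.

Take $\chi$ and $\Psi$ from Lemma \ref{dual}. Given $V=x$, let $V'$ have law $e^{\Psi(x)-\beta(x-y)^2}d\chi(y)$. Then
\[
R_P(\Delta)+\beta\Delta\leq I(V;V')+\beta\,\E(V-V')^2\leq\E\Psi(V)\leq R+\beta\Delta.
\]
So $R_P(\Delta)\leq R$ for every $P$. Rounding $V'$ to $\mathcal A$ does not increase mutual information, and it increases the root mean square error by at most $\epsilon$.

The type covering lemma \cite[Lemma 9.1]{CK} says the following, uniformly in $P$. The words in $\mathcal A^n$ with empirical distribution $P$ can be covered, within average distortion $t$, by $e^{nr+o(n)}$ words. Here $r$ is the rate--distortion function at $t$ for $\mathcal A$-valued $V'$. There are only polynomially many empirical distributions. Hence $[-1,1]^n$ is covered by $e^{nR+o(n)}$ balls of radius $(\sqrt\Delta+2\epsilon)\sqrt n$.

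Finally, for fixed $\gamma>1$ and large $n$, Rogers \cite{Rogers} covers a ball of radius $\gamma$ by at most $Cn^{5/2}\gamma^n$ unit balls. Therefore
\[
\limsup_{n\to\infty}\tfrac1n\log\cN(K_n)\leq R+\log\bigl(1+2\epsilon/\sqrt\Delta\bigr).
\]
Let $\epsilon\to0$.
\end{proof}

\appendix
\section{Binary collisions and the spectral gap}\label{kinetic}
Think of $z\in\Sigma\subseteq\CC^d$ as the planar velocities of $d$ particles with fixed total energy. A permutation matrix relabels the particles. An element of $U(2)$ acting on two coordinates is an energy conserving collision, as in Kac's model.

We prove Proposition \ref{gap} using only relabelings and rounds of simultaneous collisions. Generating many collision patterns from a few by permutations is in the spirit of Alon, Lubotzky and Wigderson \cite{ALW}. The coupling of energies is standard for Kac's walk; see \cite{PS}, and \cite{LQSYZ} for simultaneous collisions. We use two published results.
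\begin{enumerate}[(a)]
\item\label{kass} The symmetric groups have generating sets of size at most $C$ with Kazhdan constants at least $c$ (Kassabov \cite{Kassabov}). So in any unitary representation, a vector moved at most $\eta$ by each generator is moved at most $C\eta$ by every permutation.
\item\label{lps} There is a finite symmetric set $S\subseteq SU(2)$ whose averaging operator has norm at most $1-c$ in every nontrivial irreducible representation. Indeed, take the full preimage of a set with this property in $SO(3)$, as provided by Lubotzky, Phillips and Sarnak \cite{LPS}. In the representations where $-1$ acts nontrivially, the average vanishes.
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{gap}]
Fix $m=\lfloor d/2\rfloor$ disjoint pairs of coordinates. For $s\in U(2)$ and a set $J$ of these pairs, let $s^J$ act by $s$ on each pair in $J$. Every element of $SU(2)$ is a product of two involutions in $U(2)$, as one checks after diagonalizing it. Fix such factorizations for the elements of $S$.

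Let $\mathcal R_d$ consist of the generators in \ref{kass} and, for each of these involutions $r$, the elements $r^{J_0}$ and $r^{J_1}$. Here $J_0,J_1$ are fixed sets with $\#J_0=\lfloor m/2\rfloor$ and $\#J_1=1$. Let $\phi$ have mean zero, and put $\eta=\max_{t\in\mathcal R_d}\norm{\phi\circ t-\phi}_2$.

Every $J$ is the symmetric difference of two sets of size $\lfloor m/2\rfloor$ and at most one singleton. Hence $r^J$ is a product of at most three conjugates of generators by permutations. By \ref{kass}, it moves $\phi$ by at most $C\eta$. An element of $S^m\subseteq SU(2)^m$ has the form $\prod_{s\in S}s^{J_s}$, so it also moves $\phi$ by at most $C\eta$.

By \ref{lps}, averaging over $S^m$ has norm at most $1-c$ in every nontrivial irreducible representation of $SU(2)^m$. Conjugating by permutations, we conclude that
\begin{equation}\label{pairing}
\norm{\phi-\Pi_\pi\phi}_2\leq C\eta
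\end{equation}
for every choice $\pi$ of $m$ disjoint pairs. Here $\Pi_\pi$ averages over the corresponding copy of $SU(2)^m$.

The function $\Pi_\pi\phi$ does not depend on the phases of the paired coordinates. Two choices of $\pi$ involve all coordinates, so every diagonal unitary moves $\phi$ by at most $C\eta$. We may therefore average over phases, at a cost of $C\eta$. Thus we assume that $\phi$ depends only on the energies $|z_i|^2$ and still satisfies \eqref{pairing}.

Let $\mathcal K$ be the average of $\Pi_\pi$ over all $\pi$. On energies, this self-adjoint Markov operator picks a random pairing and splits the energy of each pair in a uniformly random proportion. Run two copies with the same pairing and the same proportions. Let $x$ and $x'$ be the differences of their energy vectors before and after one step. Then
\[
\E\bigl(\norm{x'}^2\mid\pi\bigr)=\frac23\sum_{\{i,j\}\in\pi}(x_i+x_j)^2+\sum_{i\text{ unpaired}}x_i^2.
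\]
Since $\sum_ix_i=0$, the cross terms have nonpositive mean. Each index is unpaired with probability at most $\frac13$. Hence $\E\norm{x'}^2\leq\frac79\norm x^2$.

So $\mathcal K$ contracts Lipschitz constants by the factor $\sqrt{7/9}$. For a Lipschitz function $\psi$ of the energies with mean zero, it follows that $\norm{\mathcal K^j\psi}_2=O_\psi((7/9)^{j/2})$. By the spectral theorem and density, $\mathcal K$ has norm at most $\sqrt{7/9}$ on all mean zero functions of the energies. But \eqref{pairing} gives $\norm{\phi-\mathcal K\phi}_2\leq C\eta$. Therefore $\norm\phi_2\leq C\eta$.
\end{proof}

\end{document}
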